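\documentclass[12pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\bE{{\mathbb E}}
\def\bK{{\mathbb K}}
\def\bU{{\mathbb U}}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cB{{\mathcal B}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cH{{\mathcal H}}
\def\cJ{{\mathcal J}}
\def\cM{{\mathcal M}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\cW{{\mathcal W}}
\def\cY{{\mathcal Y}}
\def\cZ{{\mathcal Z}}
\def\be{{\mathbf e}}
\def\Ad{{\rm Ad}}
\def\Aut{{\rm Aut}}
\def\Iso{{\rm Iso}}
\def\Sp{{\rm Spec}}
\def\Tr{{\rm Tr}}
\def\id{{\rm id}}
\def\dist{{\rm dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Gamma Spaces, Entropy, and Bernoulli Shifts]{Gamma Spaces, Entropy, and Bernoulli Shifts of Amenable Groups}
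\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the Segal spectra of classical and quantum information when the
objects are i.i.d.\ finite-alphabet sources indexed by a countably infinite
amenable group and the morphisms are stationary channels, with the topology of
pointwise convergence. In both cases entropy is an equivalence with the
Eilenberg--MacLane spectrum $H\R$. This rests on a homotopical form of
Ornstein's theorem: over such a group, the space of isomorphisms between two
Bernoulli shifts of the same finite positive entropy is homeomorphic to Hilbert
space. The same holds for every nonempty space of isomorphisms between
nontrivial finite-alphabet quantum or Connes--St\o rmer Bernoulli shifts.
We also show that the automorphism groups of these shifts are extremely amenable
exactly when the countably infinite acting group is amenable.
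\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Segal's construction \cite{Segal} turns a category with a coherently commutative
sum into a $\Gamma$-space, and hence into a connective spectrum. The group $\pi_0$
of this spectrum receives the universal additive invariant of the objects, and
the higher homotopy groups carry additive invariants of families of objects.
Marcolli \cite{Mar} proposed to apply the construction to finite probabilities
and to density matrices, with independent composition of systems as the sum, and
to relate the outcome to entropy and to gapped systems. This raises two questions:
which spectrum describes information, and what is entropy in terms of that
spectrum? The morphisms of \cite{Mar} act on a single letter. For such morphisms
the whole list of weights of a probability is an isomorphism invariant, and
entropy is one additive invariant among many.

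\smallskip

In this paper we answer both questions for the morphisms of stationary coding.
Fix a countably infinite amenable group $G$, such as $\Z$ or $\Z^d$. A finite
probability or a density matrix defines a source, which has an independent copy
of the system at each point of $G$. We take as morphisms all the channels between
sources that commute with translations, with the topology of pointwise convergence.
This gives symmetric monoidal categories $\cF\cP_G$ and $\cF\cQ_G$ with topological
spaces of morphisms. We prove (Theorem~\ref{spectrum}) that the Shannon entropy
and the von Neumann entropy are equivalences of spectra
\begin{equation}\label{mainEq}
\bK(\cF\cP_G)\stackrel{\simeq}{\longrightarrow} H\R
\stackrel{\simeq}{\longleftarrow}\bK(\cF\cQ_G),
\end{equation}
where $H\R$ is the Eilenberg--MacLane spectrum of the discrete group $\R$.
Thus, every coherently additive invariant of sources, with values in any
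generalized cohomology theory, factors through entropy.

\smallskip

On $\pi_0$, the classical half of \eqref{mainEq} is the isomorphism theorem of
Ornstein \cite{Orn} and Ornstein--Weiss \cite{OW}, which says that the space of
isomorphisms between Bernoulli shifts of equal entropy is nonempty. Our main
result (Theorem~\ref{hilbert}) is that, for finite positive entropy, {\em this
space is contractible, and is in fact homeomorphic to the Hilbert space $\ell^2$}.
An Ornstein isomorphism is therefore unique up to a contractible space of choices.
The same proof applies to nontrivial quantum Bernoulli shifts with matrix algebra
base, and to the corresponding Connes--St\o rmer shifts of the hyperfinite
${\rm II}_1$ factor, whenever the space of isomorphisms is nonempty. In the
classical case we deduce that the isomorphisms can be chosen to depend continuously
on the probability vector, over any finite dimensional separable metric parameter
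space (Theorem~\ref{continuous}).

\smallskip

The proof places the automorphism group of a source inside a compact set of
channels. We model each of these channels by a reversible operation on a large
finite block, letting many parts of the block share one ancilla (\S\ref{blockSec}).
Rare markers turn block operations into exact stationary automorphisms
(\S\ref{markerSec}). By using different operations on different blocks we
approximate convex combinations of channels by automorphisms, and a Baire category
argument for homotopies transfers the contractibility of a convex set to the group
(\S\ref{isoSec}). The same tools compute $\pi_0$ in the quantum case
(\S\ref{quantumSec}). In \S\ref{amenSec} they show that, among all countably
infinite groups, the amenable ones are exactly those for which the automorphism
group of a nontrivial source is extremely amenable.

\smallskip

These results connect with earlier work in three areas.
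\begin{itemize}
\item {\em Ergodic theory}: the group of all automorphisms of a nonatomic standard
probability space is contractible \cite{Keane}, an absolute retract \cite{Nhu},
and extremely amenable \cite{GP}. Keane's contraction uses induced transformations,
which do not commute with a shift. The center of the automorphism group of a
Bernoulli shift was determined by Rudolph \cite{Rud}, but we know of no earlier
determination of the homotopy type of this group in finite entropy, even for the
two-symbol shift over $\Z$. The method of finding isomorphisms by Baire category
in a space of joinings is due to Burton and Rothstein, see \cite{BKS}.
\item {\em Operator algebras}: Nicoara and Popa \cite{NP} recently proved that
entropy classifies the shifts of \cite{CS}, over $\Z$ and over amenable groups.
Our theorem identifies the space of all the conjugacies whose existence they
establish. For contractibility theorems without a group action, see
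\cite{PT}, \cite{Oza}, \cite{Jek}.
\item {\em Information and physics}: entropy was characterized through information
loss in \cite{BFL}, and through a Grothendieck semigroup of Cartesian powers in
\cite{Gromov}. The equivalences \eqref{mainEq} are a spectrum level statement of
this kind. They also hold for the Gibbs states of gapped Hamiltonians considered
in \cite{Mar} (Corollary~\ref{gapped}).
\end{itemize}
All our sources are product states, so we make no claim about the phases of
interacting lattice systems. The topology on morphisms is part of the definition
of the spectra in \eqref{mainEq}, and we do not compute the spectra of the
underlying discrete categories.

\medskip
\section{From finite probabilities to sources}

Throughout the paper $G$ is a countably infinite group with identity $e$.
It is assumed amenable in \S\S\ref{blockSec}--\ref{gammaSec}. We describe classical
and quantum sources inside one algebra, so that they can be treated together.

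\smallskip
\subsection{Classical and quantum sources}

Let $p=(p_i)_{i\in I}$ be a probability on a finite set, with all $p_i>0$, and let
$\rho={\rm diag}(p)$. Every density matrix takes this form on its support, in a
basis of eigenvectors. The entropy is $S(p)=-\sum_i p_i\log p_i=-\Tr(\rho\log\rho)$.
The {\em ratio group} $\Lambda(p)\subset\R^*_+$ is the group generated by the $p_i/p_j$.

\smallskip

Consider the tensor product von Neumann algebra with its product state
$$ (M,\varphi)=\bigotimes_{g\in G}\big({\rm End}(\C^I),\Tr(\rho\,\cdot)\big). $$
For $F\subset G$ let $M_F$ be the subalgebra of the sites in $F$, and let $\bE_F$
be the state preserving conditional expectation onto it. When $F$ is finite, $M_F$
has matrix units $\be_{xy}$ indexed by words $x,y\in I^F$, and we write
$p(x)=\prod_{g\in F}p_{x_g}$. Elements of these finite dimensional algebras are
called {\em local}. The shift $\sigma$ acts by $\sigma_g(M_F)=M_{gF}$.

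\smallskip

The diagonal subalgebra is $D=L^\infty(I^G,\mu)$, with $\mu=p^G$. The action on
points is $(gx)_h=x_{g^{-1}h}$, so that $\sigma_g(1_C)=1_{gC}$. We have
$D\subset M^\varphi\subset M$, where
$$ M^\varphi=\{b\in M:\ \varphi(ab)=\varphi(ba)\text{ for all }a\in M\}. $$
If $|I|\geq2$, then $M^\varphi$ is the hyperfinite ${\rm II}_1$ factor, with trace
$\varphi$, \cite{CS}.

\begin{defn}\label{source}
A source is one of the algebras $N=D$ (classical), $N=M$ (quantum), or
$N=M^\varphi$ (Connes--St\o rmer), with the state $\varphi$ and the action $\sigma$.
Its entropy is $S(N)=S(p)$. It is nontrivial if $|I|\geq 2$.
\end{defn}

We set $N_F=N\cap M_F=\bE_F(N)$. The local elements of $N$ are dense in the Hilbert
space $L^2(N)$, which has inner product $\ip{a}{b}=\varphi(b^*a)$ and norm
$\|\cdot\|_2$. A {\em contraction} is an element of operator norm at most one.
For a unitary $u\in M^\varphi$ we write $u\cdot a=uau^*$, and this operation
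preserves the inner product. If $(f_j)$ is a finite partition of unity by
projections of $M^\varphi$, then the subspaces $Mf_j$ are orthogonal, so that
$\|a\|_2^2=\sum_j\|af_j\|_2^2$.

\smallskip
\subsection{Stationary channels}

We write channels as maps on observables.

\begin{defn}\label{cats}
A stationary channel $N\to N'$ is a normal unital completely positive map that
preserves the states and commutes with the shifts. Sets of stationary channels
carry the topology of pointwise $\|\cdot\|_2$-convergence. We denote by $\cF\cP_G$
and $\cF\cQ_G$ the categories of classical and of quantum sources with these morphisms.
\end{defn}

Both categories are symmetric monoidal under the tensor product. The unit is the
trivial source $\C$, which is also a zero object. By the Schwarz inequality, the
invertible channels are $*$-isomorphisms. We denote the space of these by
$\Iso_G(N,N')$, and we set $\Aut_G(N)=\Iso_G(N,N)$. For classical sources these
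are the isomorphisms of Bernoulli shifts modulo null sets, with the usual weak topology.

\begin{rem}\label{notsum}{\rm
In \cite{Mar} the independent product is treated as a categorical sum. The
uniqueness part of the universal property does not hold: on two fair bits, the
stochastic map that outputs their sum modulo $2$ and the one that outputs a fresh
fair bit agree after composition with either inclusion. We therefore use the
symmetric monoidal form of Segal's construction.}
\end{rem}

\smallskip
\subsection{The modular flow}

The modular flow of $\varphi$ is $\alpha_t=\bigotimes_g\Ad(\rho^{it})$. State
preserving isomorphisms of quantum sources intertwine the modular flows. Let
$M(\lambda)$ be the set of $a\in M$ with $\alpha_t(a)=\lambda^{it}a$ for all $t$.
Then $M(1)=M^\varphi$ and $\be_{xy}\in M(p(x)/p(y))$, so $M(\lambda)\neq0$ exactly
when $\lambda\in\Lambda(p)$. For $a\in M(\lambda)$ one has
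$\varphi(aa^*)=\lambda\varphi(a^*a)$. We need two standard consequences of the fact
that $M^\varphi$ is a ${\rm II}_1$ factor. In the rest of this section $|I|\geq 2$.

\begin{lem}\label{modular}
\begin{enumerate}
\item If $\lambda\in\Lambda(p)$ and $f,f'\in M^\varphi$ are projections with
$\varphi(f')=\lambda\varphi(f)$, there is $w\in M(\lambda)$ with $w^*w=f$ and $ww^*=f'$.
\item Let $\cB\subset M$ be a finite dimensional $*$-subalgebra, not necessarily
containing $1$, with a system of matrix units each of which lies in some $M(\lambda)$.
Let $\pi:\cB\to M$ be a $*$-homomorphism that commutes with $\alpha_t$ and satisfies
$\varphi(\pi(b))\leq\varphi(b)$ for $b\geq0$. Set $q=\pi(1_\cB)$. Then there is a
unitary $v\in M^\varphi$ with $(v\cdot b)\,q=\pi(b)$ for all $b\in\cB$.
\end{enumerate}
\end{lem}

\proof (1) Write $\lambda=p(x)/p(y)$. Divide each of $f$ and $f'$ into $n$
projections of equal trace, where $\varphi(f)/n\leq p(y)$, and choose a projection
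$r\leq\be_{yy}$ in $M^\varphi$ of trace $\varphi(f)/n$. The partial isometry
$\be_{xy}r\in M(\lambda)$ has source and range equivalent in $M^\varphi$ to the
pieces of $f$ and $f'$, respectively. Transport it to each pair of pieces and add.

(2) Let $(b^j_{xy})$ be the matrix units, where $j$ labels the simple summands, and
fix an index $x_j$ for each $j$. Choose partial isometries $w_j\in M^\varphi$ with
$w_jw_j^*=\pi(b^j_{x_jx_j})$ and $w_j^*w_j\leq b^j_{x_jx_j}$. The element
$v_0=\sum_{j,x}\pi(b^j_{xx_j})\,w_j\,b^j_{x_jx}$ lies in $M^\varphi$ and satisfies
$v_0v_0^*=q$ and $v_0b=\pi(b)v_0$. Extend it to a unitary $v\in M^\varphi$ with
$qv=v_0$. Then $vbv^*q=vbv_0^*=vv_0^*\pi(b)=\pi(b)$.
\endproof

\smallskip
\subsection{Local symmetries and joinings}

For finite $F\subset G$ we define a compact group $U_F$. If $N$ is classical, it
consists of the permutation matrices of $I^F$ that preserve the weights $p(x)$.
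In the other two cases it is the unitary group of $M_F\cap M^\varphi$.
The group $U=\bigcup_F U_F$ acts on $N$ by conjugation. Let $\Aut(N)$ be the group
of all state preserving automorphisms, not necessarily commuting with $\sigma$.

\begin{lem}\label{dense}
The image of $U$ is dense in $\Aut(N)$.
\end{lem}

\proof Fix $\theta\in\Aut(N)$ and a finite set $F$. If $N=M$ or $N=M^\varphi$, then
Lemma~\ref{modular}(2) gives a unitary $v\in M^\varphi$ with $\theta=\Ad(v)$ on $N_F$.
By the Kaplansky density theorem, $v$ is a $*$-strong limit of elements of $U$.

If $N=D$, let $(P_i)$ be the partition by words on $F$, and approximate its image
under $\theta$ by a partition $(Q_i)$ that depends on finitely many sites. Condition
on the number of occurrences of each letter in a large finite set $F'$. By the law
of large numbers, the conditional probabilities of $P_i$ and $Q_i$ converge in mean
to $\mu(P_i)$ and $\mu(Q_i)$ as $F'$ increases to $G$. Words on $F'$ with the same
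letter counts have the same weight. Permuting them therefore gives an element of
$U_{F'}$ that carries $(P_i)$ to $(Q_i)$ up to an error
$\sum_i|\mu(P_i)-\mu(Q_i)|+o(1)$.
\endproof

We regard automorphisms as unitary operators on $L^2(N)$.

\begin{defn}\label{joinings}
Let $\cW(N)$ be the closure of $\Aut(N)$ in the weak operator topology. Let $\cJ(N)$
be the set of elements of $\cW(N)$ that commute with $\sigma$, again with the weak
operator topology.
\end{defn}

\begin{lem}\label{Jprop}
The space $\cJ(N)$ is compact metrizable, is closed under products and adjoints,
and contains the projection $\Pi$ onto the constants. Its subspace of unitaries is
$\Aut_G(N)$. For a classical source, $\cJ(N)$ consists of all stationary channels $N\to N$.
\end{lem}

\proof Compactness and stability under adjoints are clear, and stability under
products follows from separate continuity. The operator $\Pi$ is a weak limit of
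permutations of the sites that exchange large finite sets with disjoint ones.

On unitaries the weak and strong topologies agree. If $\theta_n\in\Aut(N)$ converge
to a unitary $T$, then for $a\in N$ the operators $\theta_n(a)$ and
$\theta_n^{-1}(a)$ on $L^2(N)$ converge strongly to $TaT^*$ and $T^*aT$. Hence $T$
normalizes $N$. It also fixes the vector $1$, so it is an automorphism.

In the classical case, a weak limit of automorphisms is a Markov operator.
Conversely, given a Markov operator $T$ and a finite partition $(P_i)$, there is an
automorphism $\theta$ with $\mu(\theta P_i\cap P_j)=\ip{T1_{P_i}}{1_{P_j}}$ for all
$i,j$, since $\mu$ has no atoms.
\endproof

\medskip
\section{Block codes with a shared ancilla}\label{blockSec}

From now until the end of \S\ref{gammaSec} the group $G$ is amenable. In this
section and the next, $N$ is a nontrivial source. By Lemma~\ref{dense}, an element
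of $\cJ(N)$ can be imitated on a finite set of sites by a local symmetry, which may
need many additional sites. We show that the proportion of additional sites can be
made negligible.

\smallskip
\subsection{Partitions from orders}

For finite sets $E,Y\subset G$ with $e\in E$, we write
$$ Y^E=\{g\in G:\ gE\subset Y\}\subset Y. $$
Note that $Y^E\neq\emptyset$ implies $|Y|\geq|E|$. To cut $G$ into pieces we use
the familiar device of min-wise hashing.

\begin{lem}\label{order}
For every finite $E\ni e$ and $\epsilon>0$ there is a finite $K\ni e$ with the
following property. For a uniformly random total order on $EK$, the sets $hK$,
$h\in E$, all have the same least element with probability greater than $1-\epsilon$.
\end{lem}

\proof The probability is $|\bigcap_{h\in E}hK|/|EK|$. Take for $K$ a sufficiently
invariant left F\o lner set, translated on the right so as to contain $e$.
\endproof

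\smallskip
\subsection{Sharing the ancilla}

The idea that a state preserving ancilla can be reused appears in quantum
information in \cite{RZ}, \cite{BWGE}. Here it takes the following form.

\begin{lem}\label{catalyst}
Let $E\ni e$ be finite, let $0<\epsilon<1$, and let an element $v_Y\in U$ be given
for each finite $Y\subset G$. There is $L$ such that, for every finite $F$ with
$|F|\geq L$, there are $u\in U_F$ and disjoint subsets $c_jY_j\subset F$, with
$c_j\in G$ and $Y_j^E\neq\emptyset$, which satisfy
$\sum_j|Y_j^E|\geq|F^E|-\epsilon|F|$ and
\begin{equation}\label{catEq}
\ip{u\cdot\sigma_{c_j}a}{\sigma_{c_j}b}=\ip{v_{Y_j}\cdot a}{b}
\qquad\text{for all }a,b\in M_{Y_j}.
\end{equation}
\end{lem}

\proof Take $K$ from Lemma~\ref{order} for $\epsilon/2$. Choose $\ell\geq1$ so that
each $v_Y$ with $Y\subset K^{-1}$ lies in $U_{Y\sqcup Q_Y}$ for some set $Q_Y$ of
$\ell$ sites. Set $L=2\ell|E|/\epsilon$. Given $F$, reserve a subset $Q\subset F$
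of $\ell$ sites.

By averaging, there is a total order on $FK$ for which the function $c(h)=\min hK$
is constant on $gE$ for all but at most $\epsilon|F|/2$ elements $g\in F^E$.
Let $P_1,\ldots,P_m$ be those fibers of $c$ on $F\smallsetminus Q$ that contain a
translate $gE$. If $c_j$ is the value of $c$ on $P_j$, then $P_j=c_jY_j$ with
$Y_j\subset K^{-1}$. At most $\ell|E|\leq\epsilon|F|/2$ elements $g$ have
$gE\cap Q\neq\emptyset$, and the stated inequality follows.

Let $v_j\in U_{P_j\sqcup Q}$ be the copy of $v_{Y_j}$ under a bijection of sites that
is translation by $c_j$ on $Y_j$ and maps $Q_{Y_j}$ to $Q$. Set $u=v_1\cdots v_m$.
For $i\neq j$ the unitary $v_i$ commutes with $M_{P_j}$. Thus, for $a',b'\in M_{P_j}$,
$$ \ip{u\cdot a'}{b'}=\ip{v_j\cdot a'}{(v_1\cdots v_{j-1})^{-1}\cdot b'}
=\ip{v_j\cdot a'}{b'}. $$
Relabeling sites preserves the product state, so this is \eqref{catEq}.
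\endproof

\begin{cor}\label{model}
Let $T\in\cJ(N)$, let $E\ni e$ be finite, and let $0<\epsilon<1$. For every finite
$F$ of sufficiently large cardinality there is $u\in U_F$ such that, for all
contractions $a,b\in N_E$,
$$ \sum_{g\in F^E}\big|\ip{u\cdot\sigma_ga}{\sigma_gb}-\ip{Ta}{b}\big|\leq\epsilon|F|. $$
\end{cor}

\proof By Lemma~\ref{dense}, choose $v_Y\in U$ whose matrix coefficients on the
contractions of $N_Y$ are within $\epsilon/3$ of those of $T$. Apply
Lemma~\ref{catalyst} with $\epsilon/3$. Since $T$ commutes with $\sigma$, each term
with $g\in c_jY_j^E$ is at most $\epsilon/3$. There are at most $\epsilon|F|/3$
other terms, and each is at most $2$.
\endproof

\medskip
\section{Markers and stationary codes}\label{markerSec}

We now apply block operations along a tiling of most of $G$ that is read from the
source itself, as in the marker method of symbolic dynamics \cite{BLR}. The
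operations must preserve the tiling exactly, and in the quantum case reading the
tiling must hardly disturb local observables. We meet both requirements by using a
very rare marker, and by suppressing any operation that could create or destroy one.

\smallskip
\subsection{The marker construction}

Fix a partition $I=I_1\sqcup I_2$ into nonempty sets. Let $D^\flat\subset D$ be the
algebra of functions that depend only on which of the two parts contains each letter.

\begin{prop}\label{marker}
Let $E\ni e$ be finite and $0<\eta<1$. There exist finite sets
$Y_1,\ldots,Y_n,V\subset G$, numbers $m_1,\ldots,m_n>0$, mutually orthogonal projections
$$ f_{\tau,g}\in D^\flat\cap M_{G\smallsetminus V}\qquad(1\leq\tau\leq n,\ g\in Y_\tau^E), $$
and a continuous map $u\mapsto\Theta_u$ from $\bU=\prod_\tau U_{Y_\tau}$ to
$\Aut_G(N)$, with the following properties.
\begin{enumerate}
\item Each $Y_\tau^E$ is nonempty, and $g^{-1}Y_\tau\subset V$ for $g\in Y_\tau^E$.
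\item The weights $w_\tau=m_\tau|Y_\tau|$ satisfy $w_\tau\leq\eta^2$ and
$\sum_\tau w_\tau\leq1$. Moreover, $\varphi(f_{\tau,g})\leq m_\tau$ and
$\sum_{\tau,g}\varphi(f_{\tau,g})\geq1-\eta^2$.
\item For a family $b=(b_{\tau,g})$ with $b_{\tau,g}\in N_{Y_\tau}$, set
$$ \Xi(b)=\sum_{\tau,g}\sigma_g^{-1}(b_{\tau,g})f_{\tau,g},\qquad
u\cdot b=(u_\tau\cdot b_{\tau,g}). $$
If all the $b_{\tau,g}$ are contractions, then
$\|\Theta_u\Xi(b)-\Xi(u\cdot b)\|_2\leq\eta$ for every $u\in\bU$.
\end{enumerate}
\end{prop}

\proof Take $K$ from Lemma~\ref{order} for $E$ and $\eta^2/3$, and set $V=KK^{-1}$.

\smallskip

{\em Step 1: the markers.} For a finite set $W\ni e$, to be chosen shortly, consider the event
$$ C=\{x\in I^G:\ x_e\in I_1,\ x_h\in I_2\text{ for all }h\in W\smallsetminus\{e\}\} $$
and the equivariant process $z(x)_g=1_{gC}(x)$. Let $\cZ\subset D^\flat$ be the
algebra of functions of $z$. For finite $P\subset G$, let $\Omega_P$ be the set of
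$x$ such that $z(x')=z(x)$ for every $x'$ that agrees with $x$ outside $P$.
This set decreases as $P$ increases. Its indicator lies in $D^\flat$ and depends
only on the sites in $P^+\smallsetminus P$, where $P^+=PW^{-1}W$. For $h\in\cZ$, the
function $h1_{\Omega_P}$ does not depend on the sites in $P$. It follows that
\begin{equation}\label{commute}
1_{\Omega_P}\,a\ \text{ commutes with }\cZ\text{ for every }a\in M_P.
\end{equation}

If $x\notin\Omega_P$, then for some $g\in PW^{-1}$ the configuration $x$ satisfies
the conditions defining $gC$ at all sites of $gW\smallsetminus P$. With
$\kappa=\max\{p(I_1),p(I_2)\}<1$, this gives
\begin{equation}\label{rare}
1-\mu(\Omega_P)\leq|P|\,|W|\,\kappa^{|W|-|P|}.
\end{equation}
Let $V'=VW^{-1}WK$, which is the set of $c$ such that $(cK^{-1})^+$ meets $V$. Set
$$ \Omega=\bigcap_{c\in V'}\Omega_{V\cup cK^{-1}}\subset\Omega_V. $$
The size of $V'$ is at most $|V||K||W|^2$, while \eqref{rare} decays exponentially
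in $|W|$. We can therefore fix $W$ so large that
\begin{equation}\label{chooseW}
|K|/|W|\leq\eta^2\qquad\text{and}\qquad(2|V'|+2)^2\,(1-\mu(\Omega))\leq\eta^2.
\end{equation}

\smallskip

{\em Step 2: the tiles.} For $k\neq e$, the set $C\smallsetminus kC$ contains
$C\cap\{x_k\in I_2\}$, so it has measure at least $\mu(C)p(I_2)$. For fixed $k\neq e$,
the same lower bound then holds for each of the events $\{z_g\neq z_{kg}\}$, $g\in G$.
Infinitely many of these depend on pairwise disjoint sets of sites, so almost surely
one of them occurs. Hence the sequences $(z_{gh})_{h\in G}$, for $g\in G$, are almost
surely pairwise distinct.

Let $R$ be the finite set of $k\neq e$ such that $(kK^{-1})^+$ meets $(K^{-1})^+$.
Choose a finite $B\subset G$ so that the patterns
$\omega_g=(z_{gh})_{h\in B}\in\{0,1\}^B$, for $g\in EK\cup EKR$, are pairwise distinct
with probability at least $1-\eta^2/3$. Call $c\in G$ {\em isolated} if
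$\omega_c\neq\omega_{ck}$ for all $k\in R$.

Given a total order on $\{0,1\}^B$, assign the site $h$ to $c$ if $c$ is the unique
element of $hK$ with least pattern and $c$ is isolated. If the set $P$ of sites
assigned to $c$ contains a translate $gE$, call it the {\em tile} with center $c$.
Tiles are disjoint, and the rule is equivariant. For a uniformly random order on
$\{0,1\}^B$, Lemma~\ref{order} shows that $E$ is contained in a tile with probability
at least $1-2\eta^2/3$. Fix one order for which this bound holds.

The {\em type} of a tile $P$ with center $c$ is the pair $(\omega_c,c^{-1}P)$. Number
the types that occur as $\tau=1,\ldots,n$, and let $Y_\tau\subset K^{-1}$ be the second
entry of $\tau$. Let $C_\tau$ be the event that $e$ is the center of a tile of type
$\tau$. It depends on finitely many coordinates of $z$. Set
$$ m_\tau=\mu(C_\tau),\qquad f_{\tau,g}=1_{g^{-1}C_\tau}\,1_{\Omega_V}. $$
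These projections lie in $D^\flat\cap M_{G\smallsetminus V}$ by Step 1, and (1) is clear.

The events $g^{-1}C_\tau$, for all $\tau$ and $g\in Y_\tau$, specify the center and
type of the tile containing $e$. They are thus disjoint, which gives
$\sum_\tau w_\tau\leq1$. Those with $g\in Y_\tau^E$ cover the event that $E$ lies in
a tile. Together with \eqref{chooseW}, this gives $\sum\varphi(f_{\tau,g})\geq1-\eta^2$.
By isolation, distinct centers $c,c'$ of tiles of the same type satisfy
\begin{equation}\label{far}
(cK^{-1})^+\cap(c'K^{-1})^+=\emptyset.
\end{equation}
Since $W\subset(K^{-1})^+$, the events $h^{-1}C_\tau$, $h\in W$, are disjoint. Hence
$w_\tau\leq|K|/|W|\leq\eta^2$, and (2) is proved.

\smallskip

{\em Step 3: the automorphisms.} Given $u\in\bU$, a type $\tau$, and $c\in G$, put
$P=cY_\tau$ and define
$$ r_{c,\tau}=1+1_{\Omega_P}\,(\sigma_c(u_\tau)-1),\qquad
s_{c,\tau}=1+1_{cC_\tau}\,(r_{c,\tau}-1). $$
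Each of these applies $\sigma_c(u_\tau)$ conditionally on an event that depends on
finitely many sites outside $P$. Thus $r_{c,\tau}\in U_{P^+}$ and $s_{c,\tau}\in U$,
and both commute with $\cZ$ by \eqref{commute}.

For fixed $\tau$ the $s_{c,\tau}$ commute with each other. Indeed, for $c\neq c'$,
either $cC_\tau$ and $c'C_\tau$ are disjoint, or $r_{c,\tau}$ and $r_{c',\tau}$ have
disjoint supports by \eqref{far}. A given local element commutes with all but
finitely many $s_{c,\tau}$. Therefore $\Theta^\tau=\prod_{c\in G}\Ad(s_{c,\tau})$ is a
state preserving automorphism of the algebra of local elements of $N$. It extends to
$N$, and it commutes with $\sigma$ because $s_{c,\tau}=\sigma_c(s_{e,\tau})$. We set
$\Theta_u=\Theta^1\cdots\Theta^n$.

On a given local element, $\Theta_u$ acts as conjugation by
$s=\prod_\tau\prod_{c\in Z}s_{c,\tau}$ for any sufficiently large finite $Z\subset G$,
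which can be chosen independently of $u$. In particular, $u\mapsto\Theta_u$ is continuous.

\smallskip

{\em Step 4: the estimate.} The element $y=\Xi(b)$ is local, and it commutes with
$\cZ$ by \eqref{commute}. Choose $Z\supset V'$ and $s$ as above for $y$. Let $h\in\cZ$
be an atom of the finite algebra generated by the $1_{cC_\tau}$ with $c\in Z$. Write
$$ |a|_h=\|ah\|_2,\qquad\delta_h=\|(1-1_\Omega)h\|_2. $$
We will show that
\begin{equation}\label{atom}
|\Theta_uy-\Xi(u\cdot b)|_h\leq(2|V'|+2)\,\delta_h.
\end{equation}
Summing the squares over $h$ and using \eqref{chooseW} then proves (3).

The atom $h$ determines the list $P_1,\ldots,P_k$ of tiles with centers in $Z$, which
we order as in the product $s$. Let $r_i$ and $\hat u_i$ be the corresponding unitaries
$r_{c,\tau}$ and $\sigma_c(u_\tau)$, and let $r=r_1\cdots r_k$. Then $sh=rh$. As $y$,
$s$ and $r$ commute with $h$, we obtain $(\Theta_uy)h=(r\cdot y)h$. Conjugation by
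each $r_i$ preserves the seminorm $|\cdot|_h$.

If no $P_i$ contains $E$, the left hand side of \eqref{atom} vanishes. Otherwise $E$
lies in one tile $P=g^{-1}Y_\tau\subset V$ of the list. Put
$a=\sigma_g^{-1}(b_{\tau,g})\in M_P$ and $\hat u=\sigma_g^{-1}(u_\tau)$. Then
$yh=a1_{\Omega_V}h$ and $\Xi(u\cdot b)h=(\hat u\cdot a)1_{\Omega_V}h$, so that
\begin{equation}\label{ends}
|y-a|_h\leq\delta_h,\qquad|\Xi(u\cdot b)-\hat u\cdot a|_h\leq\delta_h.
\end{equation}

Let $a'\in M_P$ be any contraction. If the center of $P_i$ is outside $V'$, then $r_i$
and $\hat u_i$ both commute with $a'$. If it is in $V'$, consider the projection
$q=1_{\Omega_{V\cup P_i}}\geq1_\Omega$. It commutes with $a'$, $r_i$ and $\hat u_i$,
and $r_iq=\hat u_iq$. Hence $(r_i\cdot a'-\hat u_i\cdot a')q=0$, which gives
$|r_i\cdot a'-\hat u_i\cdot a'|_h\leq2\delta_h$.

Now replace the $r_i$ by the $\hat u_i$ one at a time, starting from $i=k$. Since the
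tiles are disjoint, $\hat u_i$ acts trivially on $M_P$ unless $P_i=P$, so the
intermediate elements remain contractions in $M_P$. We get
$|r\cdot a-\hat u\cdot a|_h\leq2|V'|\delta_h$. Together with \eqref{ends}, this
proves \eqref{atom}.
\endproof

\smallskip
\subsection{Mixing several channels}

We record how the automorphisms $\Theta_u$ act on local observables. By property (1)
and the product form of the state,
\begin{equation}\label{Xiip}
\ip{\Xi(b)}{\Xi(b')}=\sum_{\tau,g}\varphi(f_{\tau,g})\,\ip{b_{\tau,g}}{b'_{\tau,g}}.
\end{equation}
For a contraction $a\in N_E$, let $\hat a$ be the family $\hat a_{\tau,g}=\sigma_ga$.
Then $\Xi(\hat a)=a\sum f_{\tau,g}$, so properties (2) and (3) give
\begin{equation}\label{Xiapprox}
\|a-\Xi(\hat a)\|_2\leq\eta,\qquad\|\Theta_ua-\Xi(u\cdot\hat a)\|_2\leq2\eta.
\end{equation}
We use on $\bU$ the weighted Hamming distance $d(u,v)=\sum_{\tau:\,u_\tau\neq v_\tau}w_\tau$.

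\begin{cor}\label{mixing}
Let $T_1,\ldots,T_k\in\cJ(N)$, let $E_0\ni e$ be finite, and let $0<\eta<1$. One can
choose $E\supset E_0$, data as in Proposition~\ref{marker}, and elements
$u^1,\ldots,u^k\in\bU$, so that the following hold for all contractions $a,b\in N_{E_0}$.
\begin{enumerate}
\item For every function $\tau\mapsto i(\tau)\in\{1,\ldots,k\}$, the element
$u=(u_\tau^{i(\tau)})_\tau$ satisfies
$$ \Big|\ip{\Theta_ua}{b}-\sum_\tau w_\tau\ip{T_{i(\tau)}a}{b}\Big|\leq6\eta. $$
\item $\|\Theta_ua-\Theta_va\|_2\leq4\eta+2\,d(u,v)^{1/2}$ for all $u,v\in\bU$.
\item $\|\Theta_u\Theta_va-\Theta_{uv}a\|_2\leq5\eta$ for all $u,v\in\bU$.
\end{enumerate}
\end{cor}

\proof Choose $E\supset E_0$ so large that Corollary~\ref{model}, for $E_0$, $\eta$
and each $T_i$, applies to all sets of cardinality at least $|E|$. It then applies
to each $Y_\tau$, and we let $u^i_\tau$ be the resulting unitary. By \eqref{Xiip},
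\eqref{Xiapprox} and Proposition~\ref{marker}(2), the number $\ip{\Theta_ua}{b}$ is
within $3\eta+\eta^2$ of
$$ \sum_\tau m_\tau\sum_{g\in Y_\tau^E}\ip{u_\tau\cdot\sigma_ga}{\sigma_gb}. $$
Since $Y_\tau^E\subset Y_\tau^{E_0}$, replacing each term by $\ip{T_{i(\tau)}a}{b}$
costs at most $\eta$. Replacing $m_\tau|Y_\tau^E|$ by $w_\tau$ then costs at most
$\eta^2$. This proves (1).

Statement (2) follows from \eqref{Xiapprox}, since \eqref{Xiip} gives
$\|\Xi(u\cdot\hat a)-\Xi(v\cdot\hat a)\|_2^2\leq4d(u,v)$. For (3), compare successively
$\Theta_u\Theta_va$, $\Theta_u\Xi(v\cdot\hat a)$, $\Xi(uv\cdot\hat a)$ and $\Theta_{uv}a$.
\endproof

\medskip
\section{The space of isomorphisms}\label{isoSec}

We show that $\cJ(N)$ is convex, and that it can be pushed instantaneously into its
subspace $\Aut_G(N)$. The homotopical form of Ornstein's theorem follows from these
two facts.

\smallskip
\subsection{Time sharing}

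Let ${\rm Prob}(k)$ be the simplex of probabilities on $\{1,\ldots,k\}$.

\begin{lem}\label{share}
Let $N$ be a nontrivial source, $T_1,\ldots,T_k\in\cJ(N)$, $E_0\ni e$ finite, and
$\epsilon>0$. There is a continuous map $\Phi$ from ${\rm Prob}(k)$ to the convex
hull of $\Aut_G(N)$ such that, for each $t$, there is $\theta_t\in\Aut_G(N)$ with
$$ \|\Phi(t)a-\theta_ta\|_2\leq\epsilon,\qquad
\Big|\ip{\Phi(t)a}{b}-\sum_it_i\ip{T_ia}{b}\Big|\leq\epsilon $$
for all contractions $a,b\in N_{E_0}$.
\end{lem}

\proof Apply Corollary~\ref{mixing}. For $r\in[0,1)$, let $i(t,r)$ be the index $i$
with $t_1+\cdots+t_{i-1}\leq r<t_1+\cdots+t_i$. Put $r_\tau=\sum_{\tau'<\tau}w_{\tau'}$.
For $s\in[0,1)$ define
$$ u(t,s)_\tau=u_\tau^{\,i(t,\,r_\tau+sw_\tau)},\qquad
\Phi(t)=\int_0^1\Theta_{u(t,s)}\,ds,\qquad\theta_t=\Theta_{u(t,0)}. $$
Only finitely many automorphisms occur. The measure of the set of $s$ with
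$u(t,s)\neq u(t',s)$ tends to zero as $t'\to t$, so $\Phi$ is continuous.

The coordinate $u(t,s)_\tau$ can depend on $s$ only if the interval
$[r_\tau,r_\tau+w_\tau)$ contains a partial sum of $t$. Hence
$d(u(t,s),u(t,0))\leq k\eta^2$, and $\|\Phi(t)a-\theta_ta\|_2\leq(4+2\sqrt k)\eta$.
Integrating Corollary~\ref{mixing}(1) over $s$ shows that $\ip{\Phi(t)a}{b}$ is within
$6\eta$ of $\int_0^w\ip{T_{i(t,r)}a}{b}\,dr$, where $w=\sum_\tau w_\tau\geq1-\eta^2$.
This integral is within $\eta^2$ of $\sum_it_i\ip{T_ia}{b}$. It remains to take $\eta$ small.
\endproof

\smallskip
\subsection{Contractibility}

\begin{prop}\label{push}
For a nontrivial source $N$, the set $\cJ(N)$ is convex. There is a continuous map
$H:\cJ(N)\times[0,1]\to\cJ(N)$ with $H(T,0)=T$ and $H(T,s)\in\Aut_G(N)$ for all $T$
and all $s>0$. In particular, $\Aut_G(N)$ is dense in $\cJ(N)$.
\end{prop}

\proof Write $\cJ=\cJ(N)$. By Lemma~\ref{share}, every convex combination of elements
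of $\cJ$ is a weak limit of automorphisms $\theta_t$. As $\cJ$ is closed, it is convex.

Choose local contractions $a_1,a_2,\ldots$ whose span is dense in $L^2(N)$. The norm
$|T|=\sum_{m,n}2^{-m-n}|\ip{Ta_m}{a_n}|$ defines the topology of $\cJ$ and is invariant
under adjoints. The sets
\begin{equation}\label{opens}
O_{n,j}=\{T\in\cJ:\ \|Ta_n\|_2>\|a_n\|_2-1/j\}
\end{equation}
are open. A contraction $T$ that lies in all of them satisfies $T^*Ta_n=a_n$ for all
$n$, so it is an isometry. By Lemma~\ref{Jprop}, $\Aut_G(N)$ is the intersection of the
countable family of open sets consisting of the $O_{n,j}$ and their adjoints.

For each $O$ in this family and each $\delta>0$, we claim that there is a continuous
map $\psi:\cJ\to O$ with $|\psi(T)-T|\leq2\delta$ for all $T$. It suffices to treat
$O=O_{n,j}$. Cover $\cJ$ by open $\delta$-balls with centers $T_1,\ldots,T_k$, and let
$t:\cJ\to{\rm Prob}(k)$ be a subordinate partition of unity. Then
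$|T-\sum_it_i(T)T_i|\leq\delta$. The map $\psi=\Phi\circ t$, with $\Phi$ from
Lemma~\ref{share}, takes values in $\cJ$ by convexity. It has the required properties
once $E_0$ is large and $\epsilon$ is small.

Consider now the complete metric space of continuous maps $H:\cJ\times[0,1]\to\cJ$
with $H(\cdot,0)=\id$, under the uniform distance. For $O$ as above and $m\geq1$, the
condition $H(\cJ\times[1/m,1])\subset O$ is open, by compactness. It is also dense:
with $\chi(s)=\min\{1,ms\}$, the map
$$ (T,s)\mapsto(1-\chi(s))\,H(T,s)+\chi(s)\,\psi(H(T,s)) $$
satisfies it and is within $2\delta$ of $H$. By Baire's theorem, some $H$ satisfies
all of these countably many conditions.
\endproof

To identify the homeomorphism type we use two results of infinite dimensional topology.
A Polish group that is an absolute neighborhood retract and is not locally compact is
an $\ell^2$-manifold \cite{DT}. A contractible separable metrizable $\ell^2$-manifold
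is homeomorphic to $\ell^2$ \cite{Hen}.

\begin{thm}\label{hilbert}
Let $G$ be a countably infinite amenable group, and let $N$ be a nontrivial classical,
quantum, or Connes--St\o rmer source. Then $\Aut_G(N)$ is contractible and homeomorphic
to $\ell^2$. The same is true of $\Iso_G(N,N')$ whenever it is nonempty. In particular,
it is true for any two classical sources, and for any two Connes--St\o rmer sources,
of the same positive entropy.
\end{thm}

\proof With $H$ as in Proposition~\ref{push}, a contraction of $\Aut_G(N)$ is given by
$$ (\theta,s)\mapsto H\big((1-s)\theta+s\,\id,\ s(1-s)\big). $$

Let $Z_0$ be a nonempty closed subset of a metric space $Z$, and let $f:Z_0\to\Aut_G(N)$
be continuous. By Dugundji's theorem \cite{Dug}, $f$ has a continuous extension $\bar f$
from $Z$ to the convex set $\cJ(N)$. For $0<\epsilon\leq1$ the formula
\begin{equation}\label{extend}
z\mapsto H\big(\bar f(z),\ \min\{\epsilon,\dist(z,Z_0)\}\big)
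\end{equation}
defines an extension with values in $\Aut_G(N)$. Thus, this group is an absolute retract.
It is Polish, being a $G_\delta$ in $\cJ(N)$. If it were locally compact, it would be
open in its closure $\cJ(N)$. This is not so, because the operators $(1-s)\,\id+s\Pi$,
for $0<s\leq1$, are not unitary. The two quoted results give $\Aut_G(N)\cong\ell^2$.

Composition with one isomorphism identifies $\Aut_G(N)$ with $\Iso_G(N,N')$. Equal
entropy implies that an isomorphism exists, by \cite{OW} for classical sources and
by \S8 of \cite{NP} for Connes--St\o rmer sources.
\endproof

\begin{rem}\label{otherB}{\rm
Every Bernoulli shift of $G$ with finite positive entropy is isomorphic to one with a
finite alphabet \cite{OW}. The theorem therefore applies to all these shifts and to all
systems isomorphic to them, such as nontrivial mixing finite state Markov chains when $G=\Z$.}
\end{rem}

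\begin{cor}\label{slices}
For a nontrivial source $N$ and a nonempty convex open set $O\subset\cJ(N)$, the space
$O\cap\Aut_G(N)$ is nonempty and weakly contractible.
\end{cor}

\proof It is nonempty by density. Extend a map from a sphere into $O\cap\Aut_G(N)$ to a
map $\bar f$ from the ball into $O$. By compactness, \eqref{extend} takes values in $O$
when $\epsilon$ is small.
\endproof

\smallskip
\subsection{Continuous families of probabilities}

In the classical case the probability itself may be allowed to vary. Let $(Y,\nu)$ be a
Bernoulli shift of $G$. An isomorphism $Y\to(I^G,p^G)$ is determined by its coordinate
at $e$. This is a map $\xi:Y\to I$ with law $p$ whose translates are independent and
generate the $\sigma$-algebra, and we call it an {\em independent generator}. Measurable
maps $Y\to I$ form a complete separable metric space under $\nu\{\xi\neq\zeta\}$.

\smallskip

We use Michael's selection theorem, Theorem~1.2 of \cite{Mich}, in the following form.
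Let $Z$ be a finite dimensional separable metric space, and let $z\mapsto\cY_z$ be a
lower semicontinuous family of nonempty closed weakly contractible subsets of a completely
metrizable space $\cY$. Suppose that $\cY$ has a basis of open sets whose intersection
with each $\cY_z$ is empty or weakly contractible. Then the family has a continuous
selection, and every continuous selection over a closed subset of $Z$ extends to $Z$.

\begin{thm}\label{continuous}
Let $Y$ be a Bernoulli shift of entropy $0<h<\infty$ over a countably infinite amenable
group. Let $Z$ be a finite dimensional separable metric space, and let $z\mapsto p(z)$
be a continuous family of probabilities of entropy $h$ on a finite set $I$, where zero
weights are allowed. Then there is a continuous family of independent generators
$\xi_z:Y\to I$ with laws $p(z)$. Any such family over a closed subset of $Z$ extends to $Z$.
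\end{thm}

\proof Independence is a closed condition and generation is a $G_\delta$ condition, so the
space $\cY$ of independent generators is completely metrizable. For $p$ of entropy $h$, let
$\cY_p\subset\cY$ be the closed subset of generators with law $p$. It is homeomorphic to
$\Iso_G(D_p,L^\infty(Y))$, where $D_p$ is the classical source on the support of $p$.
By Theorem~\ref{hilbert} it is nonempty and contractible.

Composition with one isomorphism identifies $\cJ(D_p)$ with the convex set of all
stationary channels $T:D_p\to L^\infty(Y)$, by Lemma~\ref{Jprop}. For $\zeta:Y\to I$,
the function
$$ \ell_\zeta(T)=1-\sum_{i\in I}\ip{T1_{\{x_e=i\}}}{1_{\{\zeta=i\}}} $$
is affine and weakly continuous, and its value at $\xi\in\cY_p$ is $\nu\{\xi\neq\zeta\}$.
By Corollary~\ref{slices}, every open ball meets $\cY_p$ in an empty or weakly contractible set.

If $\zeta\in\cY_q$, applying a maximal coupling of $p$ and $q$ independently at every site
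gives a stationary channel $T$ with $\ell_\zeta(T)=\frac12\|p-q\|_1$. Since isomorphisms are
dense, $\dist(\zeta,\cY_p)\leq\frac12\|p-q\|_1$. Thus $z\mapsto\cY_{p(z)}$ is lower
semicontinuous, and Michael's theorem applies.
\endproof

\medskip
\section{Quantum sources and entropy}\label{quantumSec}

To compute $\pi_0$ of the quantum spectrum, we need to know when two quantum sources are
isomorphic. The classification theorem of \cite{NP} concerns the algebras $M^\varphi$.
We derive here the counterpart for the full algebras $M$.

\begin{prop}\label{qiso}
Over a countably infinite amenable group, two quantum sources $M,M'$ with weights $p,p'$
are isomorphic if and only if $S(p)=S(p')$ and $\Lambda(p)=\Lambda(p')$.
\end{prop}

\smallskip
\subsection{Invariance}

\begin{lem}\label{invariant}
The two conditions of Proposition~\ref{qiso} are necessary.
\end{lem}

\proof The ratio group is the set of eigenvalues of the modular flow, so it is invariant.
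Let $\theta\in\Iso_G(M,M')$, and let $E,F\subset G$ be finite. For $x\in I^F$ the projection
$\theta(\be_{xx})$ lies in $M'^{\varphi'}$. Hence the functionals
$b\mapsto\varphi'(\theta(\be_{xx})b)$ are positive, and they define a joint state of the
classical word $x$ and the quantum system $Q=M'_{FE}$.

Consider the measurement with effects $\sigma_g\bE_E\theta(1_{\{x_e=i\}})$, $i\in I$.
For $g\in F$ it is performed on $Q$, and it returns $x_g$ with probability
$\sum_i\|\bE_E\theta(1_{\{x_e=i\}})\|_2^2$, which tends to $1$ as $E$ increases to $G$.
Given $\epsilon>0$, data processing and Fano's inequality thus give $S(x_g|Q)\leq\epsilon$
for a suitable $E$, independent of $F$ and $g$. Since $x$ is classical, the mutual information
of $x$ and $Q$ is at most $S(Q)$. Using strong subadditivity (see \cite{Wilde} for these
inequalities), we get
$$ |FE|\,S(p')\geq S(x)-S(x|Q)\geq|F|\,S(p)-\sum_{g\in F}S(x_g|Q)\geq|F|\,(S(p)-\epsilon). $$
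By amenability, $|FE|/|F|$ can be taken arbitrarily close to $1$. So $S(p')\geq S(p)$, and
the reverse inequality follows by symmetry.
\endproof

\smallskip
\subsection{Moving one source into the other}

We assume for the rest of the section that $S(p)=S(p')=h$ and $\Lambda(p)=\Lambda(p')=\Lambda$.
If $h=0$ both sources are trivial, so let $h>0$. We work in the quantum source
$\tilde M=M\otimes M'$, with alphabet $I\times I'$ and state again denoted by $\varphi$.
The groups $U_F$ and $U$ are those of $\tilde M$, and distances are taken in $L^2(\tilde M)$.

\begin{lem}\label{compress}
Let $E\ni e$ be finite and $\epsilon>0$. For every finite $Y$ of sufficiently large
cardinality there is $v_Y\in U$ such that, for all contractions $a\in M_E$,
$$ \sum_{g\in Y^E}\dist(v_Y\cdot\sigma_ga,\ M'_Y)^2\leq\epsilon|Y|. $$
\end{lem}

\proof The left hand side is the square of a seminorm in $a$, so it suffices to treat
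simultaneously the finitely many matrix units $a$ of $M_E$. By Kaplansky's theorem, it
also suffices to find the unitary in $\tilde M^\varphi$. Fix a small $\delta>0$. Put $n=|Y|$,
and choose $Y_0\subset Y$ with $|Y_0|=\lfloor(1-\delta)n\rfloor$. All limits below are for
$n\to\infty$.

\smallskip

We first approximate the $\sigma_ga$ in a block diagonal algebra. Identify $\Lambda$ with
$\Z^r$, $r\geq0$, and let $\Lambda_k\subset\Lambda$ correspond to the cube $\{0,\ldots,k-1\}^r$.
The weights $p(x)$, $x\in I^{Y_0}$, lie in one coset of $\Lambda$. Tile this coset by a
grid of translates $t_j\Lambda_k$, which can be done in $k^r$ ways. Let $X_j$ be the set of
words with weight in $t_j\Lambda_k$. Retain only the nonempty classes with
$$ t_j\geq\exp(-(1-\delta/2)hn). $$
For fixed $k$, the discarded words have total weight $o(1)$, by the law of large numbers.
Let $\cB\subset M_{Y_0}$ be the span of the $\be_{xy}$ with $x,y$ in the same retained class.

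For $g\in Y_0^E$, the element $\sigma_ga$ is a sum of matrix units $\be_{xy}$ whose ratio
$p(x)/p(y)$ depends only on $a$. Let $a_g$ be the sum of those that lie in $\cB$. It is a
contraction, and $\|\sigma_ga-a_g\|_2^2$ is the sum of $p(y)$ over the omitted terms. A random
grid separates $p(x)$ from $p(y)$ with probability $O(1/k)$, with a constant independent of
$Y$ and $g$. We can therefore fix $k$ so that, for all large $n$, some grid satisfies
\begin{equation}\label{pinch}
\sum_a\sum_{g\in Y_0^E}\|\sigma_ga-a_g\|_2^2\leq\delta n.
\end{equation}

\smallskip

We now embed $\cB$ in $M'_Y$. Let $\nu(s)$ be the total weight of the words $y\in I'^{\,Y}$
with $p'(y)=s$. It is nonzero for at most $(n+1)^{|I'|}$ values of $s$. For each
$\lambda\in\Lambda$ we have $\sum_s|\nu(s\lambda)-\nu(s)|\to0$. Indeed, it is enough to check
this for a generator $\lambda=p'_i/p'_j$ with $i\neq j$. Condition on the positions and values
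of all letters other than $i,j$. The weight is then a constant times $\lambda^B$, where $B$ is
binomial and its number of trials tends to infinity in probability. The total variation
distance between the laws of $B$ and $B+1$ therefore tends to zero in mean.

Set $\nu_-(s)=\min_{\lambda\in\Lambda_k}\nu(s\lambda)$ if $s\leq\exp(-(1-\delta/4)hn)$, and
$\nu_-(s)=0$ otherwise. Then $\nu_-\leq\nu$. The preceding paragraph and the law of large
numbers give $\sum_s\nu_-(s)\to1$. For each retained $j$ put
$n_{j,s}=\lfloor\nu_-(s)t_j/s\rfloor$. We claim that there are injections
$$ \gamma_{j,s,l}:X_j\to I'^{\,Y}\quad(1\leq l\leq n_{j,s}),\qquad
p'(\gamma_{j,s,l}x)=(s/t_j)\,p(x), $$
with pairwise disjoint images. For $x\in X_j$ write $p(x)=t_j\lambda_x$, with
$\lambda_x\in\Lambda_k$. The number of words of a given weight $s'$ that these injections
require is
$$ \sum_j\sum_{x\in X_j}n_{j,s'/\lambda_x}\leq
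\sum_j\sum_{x\in X_j}\frac{\nu_-(s'/\lambda_x)\,p(x)}{s'}\leq\frac{\nu(s')}{s'}. $$
The right hand side is the number of words available, which proves the claim.

Define a $*$-homomorphism $\pi:\cB\to M'_Y$ by
$\pi(\be_{xy})=\sum_{s,l}\be'_{\gamma_{j,s,l}x,\,\gamma_{j,s,l}y}$ for $x,y\in X_j$.
It commutes with the modular flow, and $\varphi(\pi(\be_{xx}))=\kappa_j\,p(x)$, where
$\kappa_j=\sum_sn_{j,s}\,s/t_j$. The two thresholds on $t_j$ and $s$ give
$$ 1\geq\kappa_j\geq\sum_s\nu_-(s)-(n+1)^{|I'|}\exp(-\delta hn/4). $$
Hence $\varphi\circ\pi\leq\varphi$ on $\cB$, and $q=\pi(1_\cB)$ satisfies $\varphi(q)\to1$.
Lemma~\ref{modular}(2) provides a unitary $v\in\tilde M^\varphi$ with
$$ \|v\cdot a_g-\pi(a_g)\|_2^2=\|(v\cdot a_g)(1-q)\|_2^2\leq\varphi(1-q). $$
Finally, $|Y^E\smallsetminus Y_0^E|\leq|E|(\delta n+1)$. By \eqref{pinch}, the sum in the
statement is at most $|E|(\delta n+1)+2\delta n+o(n)$ for each matrix unit $a$, and $\delta$
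was arbitrary.
\endproof

\begin{lem}\label{move}
For every finite $E_0\ni e$ and $0<\eta<1$ there is $\Theta\in\Aut_G(\tilde M)$ with
$\dist(\Theta a,M')\leq4\eta$ for all contractions $a\in M_{E_0}$.
\end{lem}

\proof Take $v_Y$ from Lemma~\ref{compress} for $E_0$ and $\eta^2$ when $|Y|\geq n_0$, say,
and put $v_Y=1$ otherwise. Apply Lemma~\ref{catalyst} with error $\eta^2$ and a set
$E_1\supset E_0$ with $|E_1|\geq n_0$. By \eqref{catEq}, the distance from
$u\cdot\sigma_{c_jg}a$ to $M'_{c_jY_j}$ equals the distance from $v_{Y_j}\cdot\sigma_ga$ to
$M'_{Y_j}$, for $g\in Y_j^{E_1}$. So every $F$ with $|F|\geq L$ carries $u\in U_F$ with
$$ \sum_{g\in F^{E_1}}\dist(u\cdot\sigma_ga,\ M'_F)^2\leq2\eta^2|F|. $$

Now apply Proposition~\ref{marker} to $\tilde M$, with $E\supset E_1$ and $|E|\geq L$, and take
such a unitary $u_\tau$ on each $Y_\tau$. Use a partition of $I\times I'$ that depends only on
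the second coordinate. Then all the $f_{\tau,g}$ lie in $M'$, so $\Xi$ maps families with
entries in $M'$ into $M'$. By \eqref{Xiip},
$\dist(\Xi(u\cdot\hat a),M')^2\leq2\eta^2\sum_\tau w_\tau\leq2\eta^2$. By \eqref{Xiapprox},
we can take $\Theta=\Theta_u$.
\endproof

\smallskip
\subsection{Proof of Proposition~\ref{qiso}}

It remains to construct an isomorphism. Let $\iota$ and $\iota'$ be the inclusions of $L^2(M)$
and $L^2(M')$ in $L^2(\tilde M)$. We first show that
\begin{equation}\label{corner}
\iota'^*\,\cJ(\tilde M)\,\iota'\subset\cJ(M').
\end{equation}
Let $u\in U_F$. The algebra $M'_{G\smallsetminus F}$, with its state, is a copy of $M'$.
Choose a partition of unity in its modular fixed algebra with traces $p(x)$, $x\in I^F$.
Since the ratio groups agree, Lemma~\ref{modular}(1) extends this partition to a unital
embedding $M_F\to M'_{G\smallsetminus F}$ that preserves the state and the modular flow.
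Tensoring with the identity of $M'_F$ embeds $\tilde M_F$ in $M'$. The image of $u$ is a unitary
in $M'^{\varphi'}$, and conjugation by it has the same matrix coefficients on $M'_F$ as
$\Ad(u)$. As $F$ can be enlarged at will, $\iota'^*\Ad(u)\iota'\in\cW(M')$. Lemma~\ref{dense}
now gives \eqref{corner}.

\smallskip

Consider the nonempty compact set $\cJ(M,M')=\iota'^*\cJ(\tilde M)\iota$. It is stable under
composition with $\theta\in\Aut_G(M')$, because $\theta\iota'^*=\iota'^*(\id\otimes\theta)$.
Let $T$ be an element of it, and let $R=\iota'^*\Theta\iota$ with $\Theta$ as in Lemma~\ref{move}.
For a contraction $a\in M_{E_0}$,
\begin{equation}\label{RR}
\|a-R^*Ra\|_2^2\leq\|a\|_2^2-\|Ra\|_2^2\leq16\eta^2.
\end{equation}
Since $\iota\iota^*=\id\otimes\Pi$ lies in $\cJ(\tilde M)$, Lemma~\ref{Jprop} and \eqref{corner}
give $TR^*\in\cJ(M')$. By Proposition~\ref{push}, there are $\theta_n\in\Aut_G(M')$ that converge
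weakly to $TR^*$. The elements $\theta_nR$ of $\cJ(M,M')$ converge weakly to $TR^*R$, and
$\|\theta_nRa\|_2=\|Ra\|_2$. Taking $E_0$ large and $\eta$ small in \eqref{RR}, we see that the
open sets defined as in \eqref{opens} are dense in $\cJ(M,M')$. Thus the isometries form a dense
$G_\delta$. Exchanging the two sources and taking adjoints, so do the coisometries.

\smallskip

Hence there is a unitary $T=\iota'^*\tilde T\iota$, where $\tilde T$ is a weak limit of
automorphisms $\Theta_n$ of $\tilde M$. For $a\in M$, equality of norms forces
$\Theta_n(a)\to\iota'Ta$ in $L^2(\tilde M)$. The sequence $\Theta_n(a)$ is bounded, so it converges
strongly to an element $\theta(a)$ of $\tilde M$. This element lies in $L^2(M')$, and hence in $M'$.
The map $\theta$ is an equivariant state preserving $*$-homomorphism, and it induces $T$.
The same argument applied to $T^*$ provides its inverse. \qed

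\medskip
\section{Gamma spaces, spectra, and entropy}\label{gammaSec}

We can now identify the spectra of classical and quantum sources.

\smallskip
\subsection{The Gamma space of a category of sources}

Let $\cC$ be a full subcategory of $\cF\cP_G$ or of $\cF\cQ_G$ that contains the trivial source
and is closed under tensor products. We recall the symmetric monoidal version of the category of
summing functors, \cite{Segal}, \cite{SS}.

\smallskip

For a finite pointed set $(X,\star)$, an object of $\Sigma_\cC(X)$ assigns a source $N(A)\in\cC$ to
each pointed subset $A\subset X$, with $N(\{\star\})=\C$. It also specifies isomorphisms
$$ N(A)\otimes N(B)\to N(A\cup B)\qquad\text{for }A\cap B=\{\star\}, $$
compatible with the unit, associativity and symmetry constraints. A morphism is a compatible family
of isomorphisms $N(A)\to N'(A)$, and these families carry the product topology. A pointed map $f$
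acts by $(f_*N)(B)=N(f^{-1}(B\smallsetminus\{\star\})\cup\{\star\})$. Restriction to the subsets
$\{\star,x\}$ gives a functor
\begin{equation}\label{segalmap}
\Sigma_\cC(X)\to(\cC^{\rm iso})^{X\smallsetminus\{\star\}},
\end{equation}
which is surjective on objects and a homeomorphism on each space of morphisms.

\begin{defn}\label{Gammadef}
The pointed simplicial set $F_\cC(X)$ is obtained from $\Sigma_\cC(X)$ by replacing each space of
morphisms by its singular complex and taking the diagonal of the nerve. The set of objects is
discrete. We denote by $\bK(\cC)$ the connective spectrum of the $\Gamma$-space $F_\cC$.
\end{defn}

A commutative monoid $\cM$ defines a discrete $\Gamma$-space
$F_\cM(X)=\cM^{X\smallsetminus\{\star\}}$, on which pointed maps act by summing over fibers.
When $\cM$ is a group, its spectrum is $H\cM$. Entropy is additive and invariant under isomorphism,
by \cite{OW} and Lemma~\ref{invariant}. It therefore defines a map of $\Gamma$-spaces
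$$ S:F_\cC\to F_{A(\cC)},\qquad N\mapsto\big(S(N(\{\star,x\}))\big)_{x}, $$
where $A(\cC)\subset\R$ is the subgroup generated by the entropies of the objects of $\cC$.

\begin{thm}\label{spectrum}
Let $G$ be a countably infinite amenable group. For every full subcategory $\cC$ of $\cF\cP_G$ or
$\cF\cQ_G$ that contains the trivial source and is closed under tensor products, entropy induces a
stable equivalence $\bK(\cC)\to HA(\cC)$. In particular,
$$ \bK(\cF\cP_G)\simeq H\R\simeq\bK(\cF\cQ_G). $$
For $\cC=\cF\cP_G$, entropy is already a levelwise weak equivalence of $\Gamma$-spaces
$F_\cC\to F_{\R_{\geq0}}$.
\end{thm}

\proof Let $\cM$ be the monoid of isomorphism classes in $\cC$. By Theorem~\ref{hilbert} and
\eqref{segalmap}, every nonempty space of morphisms of $\Sigma_\cC(X)$ is contractible. Collapsing
each of them to a point is a weak equivalence in every degree of the nerve, and hence on the diagonal.
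The resulting groupoid has exactly one morphism between any two isomorphic objects, so each component
of its nerve is contractible. Thus $F_\cC\to F_\cM$ is a levelwise weak equivalence.

By the group completion theorem \cite{Segal}, \cite{MS}, the infinite loop space of $F_\cM$ has
$\pi_0$ equal to the group completion $\cM^{\rm gp}$, and it has no homology in positive degrees.
Its components are simple and acyclic, hence weakly contractible. Therefore
$\bK(\cC)\simeq H\cM^{\rm gp}$.

It remains to see that the surjection $S:\cM^{\rm gp}\to A(\cC)$ is injective. Let $N,N'\in\cC$ have
the same entropy. In the classical case they are isomorphic by \cite{OW}, which also proves the last
assertion. In the quantum case set $N''=N\otimes N'$. The sources $N\otimes N''$ and $N'\otimes N''$
have the same entropy and the same ratio group, so they are isomorphic by Proposition~\ref{qiso}.
In both cases $[N]=[N']$ in $\cM^{\rm gp}$.
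\endproof

\smallskip
\subsection{Information loss and families}

In degree zero the theorem gives a characterization of information loss, to be compared with
\cite{BFL} and \S3 of \cite{Mar}. For stationary channels no convexity axiom is needed.

\begin{cor}\label{loss}
Let $\cH$ be a function from the morphisms of $\cF\cP_G$, or of $\cF\cQ_G$, to an abelian group $A$.
Suppose that $\cH$ vanishes on isomorphisms and is additive under composition and tensor product.
Then there is a unique homomorphism $\chi:\R\to A$ with $\cH(T)=\chi(S(N')-S(N))$ for all $T:N\to N'$.
\end{cor}

\proof Let $h(N)$ be the value of $\cH$ on the unique morphism $\C\to N$. Then $\cH(T)=h(N')-h(N)$.
The function $h$ is additive and invariant under isomorphism, so it factors uniquely through
$\pi_0\bK(\cC)=\R$.
\endproof

The higher degrees concern families. A locally trivial family of sources with fiber $N$ is described
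by a principal $\Aut_G(N)$-bundle.

\begin{cor}\label{bundles}
For $G$ countably infinite amenable and any source $N$, every principal $\Aut_G(N)$-bundle over a
paracompact Hausdorff space is trivial, and its trivialization is unique up to homotopy.
\end{cor}

\proof A fiber bundle with contractible fiber over such a base has a section, unique up to
homotopy \cite{Dold}.
\endproof

\begin{rem}\label{berry}{\rm
Consider the sphere of qubit density matrices with two fixed distinct positive eigenvalues.
The one-letter isomorphisms from a base point to the members of this family form the bundle
$SO(3)\to S^2$, which has no section because of the Berry class. The stationary isomorphisms form the
associated bundle $SO(3)\times_{SO(2)}\Aut_G(M)$, which does have a section. In \S9 of \cite{Mar},
classifying spaces of unitary groups distinguish the quantum $\Gamma$-space from the classical one.
By Theorem~\ref{hilbert}, the map from any such classifying space of one-letter symmetries to
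$B\Aut_G(M)$ is null homotopic.}
\end{rem}

\smallskip
\subsection{Gapped systems}

Fix $\beta,\Delta>0$. Following \S10 of \cite{Mar}, consider the Gibbs states
$\exp(-\beta H)/\Tr\exp(-\beta H)$ of finite dimensional Hamiltonians with
$0\in\Sp(H)\subset\{0\}\cup[\Delta,\infty)$. Let $\cF\cQ_G^\Delta\subset\cF\cQ_G$ be the full
subcategory of the product sources that they define.

\begin{cor}\label{gapped}
For $G$ countably infinite amenable and all $\beta,\Delta>0$, entropy induces an equivalence
$\bK(\cF\cQ_G^\Delta)\simeq H\R$. The inclusion of $\cF\cQ_G^\Delta$ in $\cF\cQ_G$ induces an
equivalence of spectra.
\end{cor}

\proof The Hamiltonian $H\otimes1+1\otimes H'$ satisfies the gap condition when $H$ and $H'$ do, so
Theorem~\ref{spectrum} applies. The entropies of the two-level systems ${\rm diag}(0,t)$ with
$t\geq\Delta$ fill a nondegenerate interval, which generates $\R$.
\endproof

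\medskip
\section{The role of amenability}\label{amenSec}

In this last section $G$ is any countably infinite group. Recall that a topological group is
{\em extremely amenable} if each of its continuous actions on a nonempty compact Hausdorff space has
a fixed point. This implies that it is {\em amenable}: there is a mean, invariant under right
translations, on the bounded functions $f$ that are left uniformly continuous. The latter means that
$f(\theta)-f(\theta')$ is uniformly small when $\theta^{-1}\theta'$ is near the identity.

\begin{thm}\label{extreme}
Let $N$ be a nontrivial classical, quantum, or Connes--St\o rmer source over a countably infinite
group $G$. The following are equivalent.
\begin{enumerate}
\item $G$ is amenable.
\item $\Aut_G(N)$ is extremely amenable.
\item $\Aut_G(N)$ is amenable.
\end{enumerate}
\end{thm}

\proof $(1)\Rightarrow(2)$. We use concentration of measure, following the method of \cite{GM}, \cite{GP}.
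Let $\Aut_G(N)$ act on a compact space $Z$. Fix $z_0\in Z$, real functions $h_1,\ldots,h_l\in C(Z)$,
automorphisms $\theta_1=\id,\theta_2,\ldots,\theta_k$, and $\epsilon>0$. The functions
$f_j(\theta)=h_j(\theta^{-1}z_0)$ are left uniformly continuous. So there are a finite set $A$ of local
contractions and $\delta>0$ such that $|f_j(\theta)-f_j(\theta')|\leq\epsilon$ for all $j$ whenever
$\max_{a\in A}\|\theta a-\theta'a\|_2\leq\delta$.

Given $\eta$, choose $E_0\ni e$ with $A\subset N_{E_0}$ and
$\|\theta_ia-\bE_{E_0}\theta_ia\|_2\leq\eta$ for all $i$ and $a\in A$. Apply Corollary~\ref{mixing}
with $T_i=\theta_i$. Its first statement, with $b=\bE_{E_0}\theta_ia$, shows that
$\ip{\Theta_{u^i}a}{\theta_ia}$ is within $9\eta$ of $\|a\|_2^2$. Hence
$\|\Theta_{u^i}a-\theta_ia\|_2^2\leq18\eta$, and its third statement gives
\begin{equation}\label{translate}
\|\Theta_v\theta_ia-\Theta_{vu^i}a\|_2\leq\sqrt{18\eta}+5\eta\qquad(v\in\bU,\ a\in A).
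\end{equation}

Give $\bU$ its Haar probability measure, and let $c_j$ be a median of $v\mapsto f_j(\Theta_v)$.
Let $B_j^+$ and $B_j^-$ be the compact sets where this function is at least $c_j$ and at most $c_j$.
The function $d(\cdot,B_j^\pm)$ changes by at most $w_\tau$ when the coordinate $\tau$ is changed.
By the Efron--Stein inequality, its variance is at most $\sum_\tau w_\tau^2\leq\eta^2$. It vanishes on
a set of measure at least $1/2$, so its mean is at most $2\eta$. By invariance of Haar measure, there is
$v\in\bU$ with $d(vu^i,B_j^\pm)\leq4kl\eta$ for all $i,j$ and both signs.

For small $\eta$, Corollary~\ref{mixing}(2) now gives $|f_j(\Theta_{vu^i})-c_j|\leq\epsilon$, and
\eqref{translate} gives $|f_j(\Theta_v\theta_i)-c_j|\leq2\epsilon$. The point $z=\Theta_v^{-1}z_0$ thus
satisfies $|h_j(\theta_i^{-1}z)-h_j(z)|\leq4\epsilon$ for all $i,j$. By compactness, there is a fixed point.

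\smallskip

The implication $(2)\Rightarrow(3)$ holds for every topological group.

\smallskip

$(3)\Rightarrow(1)$. The orthogonal complement of the constants in $L^2(M)$ is the direct sum, over
nonempty finite $F\subset G$, of the spaces $\bigotimes_{g\in F}(L^2(M_{\{g\}})\ominus\C)$.
For $\xi\in\ell^\infty(G)$, let $\Psi(\xi)$ act on the summand $F$ as the average of $\xi$ over $F$.
The map $\Psi$ is unital and positive, and $\sigma_g^{-1}\Psi(\xi)\sigma_g=\Psi(\xi(g\,\cdot))$.

Choose $a\in D\cap M_{\{e\}}$ with $\varphi(a)=0$ and $\|a\|_2=1$. The function
$f_\xi(\theta)=\ip{\Psi(\xi)\theta a}{\theta a}$ on $\Aut_G(N)$ is bounded and left uniformly continuous.
The permutation of sites $h\mapsto hg$ defines an element $R_g\in\Aut_G(N)$ with $R_ga=\sigma_ga$.
Since $\theta$ commutes with $\sigma_g$, we have $f_\xi(\theta R_g)=f_{\xi(g\,\cdot)}(\theta)$.
Applying an invariant mean to $f_\xi$ therefore gives a left invariant mean on $\ell^\infty(G)$.
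\endproof

\begin{rem}\label{open}{\rm
Classical Bernoulli shifts with bases of equal entropy are isomorphic over every countably infinite
group, by Seward's theorem \cite{Sew}. Theorem~\ref{extreme} shows that their automorphism groups
nevertheless detect amenability. It does not decide whether these groups are contractible when $G$
is not amenable, and we leave that question open.}
\end{rem}

\end{document}
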